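# The Cost of a Noise Gap: Sharp Mixing Times for Multi-Scale Langevin Dynamics under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics generates data by running a Langevin diffusion at finitely many decreasing noise levels. The available guarantees for general data either pay a log-Sobolev constant, which can be enormous, or require a number of levels that grows with the ambient dimension. We determine the worst-case time needed to pass from one level to the next. If data in $\mathbb R^d$ have intrinsic dimension $k$ and consecutive levels differ by a factor $1+\delta\le 3$, this time is
$$\exp\big(\Theta(\min\{\delta k,\ \delta^2 d\})\big),$$
up to an additive $\log d$ and factors polynomial in $k$ and the inverse accuracy. The upper bound assumes nothing about density, curvature or connectedness. The lower bound holds for every schedule containing such a gap. Hence, up to logarithms, $\min\{k,\sqrt d\}$ levels per halving of the noise are necessary and sufficient for polynomial time. We also determine the cost of a change of resolution, and we treat discretization and score error.

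## 1 Introduction

Song and Ermon [22] showed that natural images can be generated by Langevin dynamics run on a short ladder of Gaussian-smoothed versions of the data distribution. Their ladder had ten levels. Block, Mroueh, Rakhlin and Ross [7] found that the same ten levels still work when the number of pixels is quadrupled, and they asked why a nonconvex diffusion in so high a dimension should converge quickly. They proposed the manifold hypothesis as the reason and studied the log-Sobolev constant of the smoothed distribution in terms of the intrinsic geometry of the data.

A log-Sobolev constant cannot be the whole answer. The bounds in [7] are at least exponential in the intrinsic dimension. For two points at distance $\rho$ and noise $\sigma$, the constant really is exponential in $\rho^2/\sigma^2$ (see [9]). But the algorithm does not have to mix from an arbitrary start, because each level begins at the output of the one before. What matters is the time needed to converge *from the previous level*, and how that time depends on the gap between the two.

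For very small gaps this is understood. Song and Ermon [23] recommend ratios of about $1+1/\sqrt d$, so that consecutive levels overlap. Lee, Lu and Tan [18] prove convergence for such ladders under a log-Sobolev inequality. The analyses in [11, 13] avoid functional inequalities by changing the level at every step, at a cost polynomial in $d$. Dimension-uniform bounds are known for a preconditioned dynamics on Gaussian mixtures with summable spectra [5]. On the negative side, the dynamics can be slow when the largest noise level is too small [10], and inexact scores force any sampler to make $\widetilde\Omega(\sqrt d)$ queries in the worst case [25]. Reverse-diffusion samplers adapt to the intrinsic dimension [2, 19, 21], but their analysis uses the fact that they track the smoothed distributions. Langevin dynamics on a coarse ladder does not: when $d$ is large, each level starts almost singular to its target.

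We find the cost of every gap with ratio at most three. The exponential dependence on the intrinsic dimension $k$ is discounted by the gap $\delta$, and the other geometric parameters matter only through $k$. For data in a $k$-dimensional linear subspace the exponent is at most of order $\delta^2k$, which suggests replacing $d$ by $k$ in the rule of [23]. That guess is wrong. For nonlinear data the exponent can be of order $\delta k$, so that about $k$ levels are needed instead of $\sqrt k$.

Section 2 fixes notation. Section 3 states the upper and lower bounds. Section 4 treats multi-resolution sampling, and Section 5 treats finite step sizes and estimated scores. The proofs are in the appendices.

## 2 Setup and Preliminaries

Let $p$ be a compactly supported distribution on $\mathbb R^d$. Let $X\sim p$, and let $Z$ be an independent standard Gaussian vector. We write $p_{\sigma^2}$ for the law of $X+\sigma Z$ and for its density. The score is equivalent to the denoiser
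$$m_\sigma(y)=y+\sigma^2\nabla\log p_{\sigma^2}(y)=\mathbb E[X\mid X+\sigma Z=y].$$
The step sizes in [7, 22] are proportional to $\sigma^2$, so we measure time in units of $\sigma^2$. The Langevin diffusion for $p_{\sigma^2}$ is then
$$dY_t=(m_\sigma(Y_t)-Y_t)\,dt+\sqrt2\,\sigma\,dB_t,\tag{1}$$
and its Euler step is
$$y\leftarrow y+h\,(m_\sigma(y)-y)+\sqrt{2h}\,\sigma Z.\tag{2}$$

> **Algorithm 1 (annealed Langevin dynamics [22]).** The input consists of levels $\sigma_1>\dots>\sigma_L$ and times $T_1,\dots,T_L$. Draw $Y\sim\mathcal N(0,\sigma_1^2I)$. For $i=1,\dots,L$, evolve $Y$ by (1) with $\sigma=\sigma_i$ for time $T_i$. Return $Y$.

Until Section 5 we use exact scores and, as in [7], continuous time. Errors are measured in total variation, written $\mathrm{TV}$. Balls $B(x,R)$ are closed and Euclidean. The letters $c,C$ denote positive universal constants that may change from line to line.

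## 3 The Manifold Hypothesis and the Cost of a Gap

We measure intrinsic dimension by local Gaussian widths.

**Definition 1.** Let $k\ge2$. A compact set $M\subset\mathbb R^d$ has *dimension at most $k$ at scale $\sigma$* if
$$\mathbb E\sup_{x'\in M\cap B(x,R)}\langle Z,x'-x\rangle\le R\sqrt k\qquad\text{for all }x\in M,\ R\ge\sigma .$$

**Assumption 1.** The distribution $p$ is supported on a compact set $M\subset B(0,\rho)$ of dimension at most $k$ at the smallest noise level under consideration.

This covers the usual forms of the manifold hypothesis.

**Proposition 1.** *At scale $\sigma$ one may take:*

1. *$k=\max\{d,2\}$ for every $M$;*
2. *$k=\max\{2\log N,2\}$ if $M$ has $N$ points;*
3. *$k=C(1+d')$ if $M$ has doubling dimension $d'$;*
4. *$k=C\big(d'\log(2+D/\sigma)+D\sqrt{d'K}\big)$ if $M$ is a $1$-Lipschitz image of a closed connected Riemannian $d'$-manifold with diameter $D$ and $\mathrm{Ric}\succeq-K$, where $K\ge0$.*

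Case 4 contains the setting of [7]. We keep the diameter explicit, because curvature does not control it. A flat torus made of circles of radius $R$ has fixed curvature parameters and log-Sobolev constant at least $R^2$. Thus the diameter-free bounds of [7] need such a term too. We do not use those bounds.

The exponent that governs a gap $\delta$ is
$$\Gamma=\min\{\delta k,\ \delta^2d\}.$$

**Theorem 1.** *Let $p$ satisfy Assumption 1, and let $0<\delta\le2$ and $0<\varepsilon\le\frac12$. Run (1) from $Y_0\sim p_{\tau^2}$, where $\sigma\le\tau\le(1+\delta)\sigma$. Then $\mathrm{TV}(\mathrm{Law}(Y_T),p_{\sigma^2})\le\varepsilon$ whenever*
$$T\ \ge\ \log d+(k/\varepsilon)^C e^{C\Gamma}.$$

**Corollary 1.** *In the same setting, suppose that $\sigma_1\ge\rho/\varepsilon$, that $\sigma_{i-1}\le(1+\delta)\sigma_i$ for $i\ge2$, and that every $T_i\ge\log d+(kL/\varepsilon)^Ce^{C\Gamma}$. Then the output of Algorithm 1 is within $\varepsilon$ of $p_{\sigma_L^2}$.*

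The time in Theorem 1 does not involve $\rho/\sigma$ or the way $p$ spreads its mass over $M$. For fixed $\delta$, a term of order $\log d$ is needed even for a point mass, since the excess variance decays like $e^{-2T}$ and must fall below $d^{-1/2}$.

The exponent is sharp, and no allocation of time among the levels avoids it.

**Theorem 2.** *Let $k\ge2$ and $0<\delta\le2$, with $\Gamma\ge C\log k$. Suppose that $\sigma_{i-1}\ge(1+\delta)\sigma_i$ for some $i\ge2$. There is a distribution $p$ on at most $e^{k/2}$ points of $B(0,\sigma_i\sqrt k)$, hence of dimension at most $k$ at every scale, with the following property. For all times satisfying*
$$T_i+\dots+T_L\le e^{c\Gamma},$$
*the output of Algorithm 1 is at total variation distance at least $0.98$ from $p_{\sigma_L^2}$.*

The first level and the earlier times $T_1,\dots,T_{i-1}$ may be arbitrarily large. The obstruction persists on smooth connected manifolds of positive curvature.

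**Corollary 2.** *Let $d'\ge2$, $0<\delta\le2$, $\delta d'\ge C\log d'$ and $d\ge8d'^2$. Fix a schedule with $\sigma_{i-1}\ge(1+\delta)\sigma_i$ and $T_i+\dots+T_L\le e^{c\delta d'}$. There is a smooth positive density on a round $d'$-sphere of radius $C\sigma_i\sqrt{d'}$, isometrically embedded in $\mathbb R^d$, for which Algorithm 1 has error at least $0.9$.*

By the two theorems, at fixed accuracy and apart from the $\log d$ term, a level costs time polynomial in $k$ exactly when $\Gamma=O(\log k)$. The number of levels required per halving of the noise is therefore of order
$$\min\Big\{\frac{k}{\log k},\ \sqrt{\frac{d}{\log k}}\Big\}.$$
Up to logarithms, the $\sqrt d$ rule of [18, 23] is optimal for exact scores when $k\ge\sqrt d$, and it uses more levels than necessary otherwise.

Both proofs concern the first moments after the level drops, when the sample carries more noise than the score expects. For the lower bound we surround a heavy point by exponentially many light ones, as in the random energy model [12]; see [6] for its use in diffusion models. The excess noise pushes the sample into the basin of some light point, where it stays for time $e^{c\Gamma}$.

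For the upper bound we show that nothing worse can happen. Off an event of tiny probability, the law of the diffusion is at most $e^{C\delta k}$ times a smoothed data distribution whose noise level relaxes from $\tau$ to $\sigma$ (Lemma 5). So the excess noise can only carry the sample across barriers that the diffusion recrosses in time $e^{C\delta k}\,\mathrm{poly}(k)$.

## 4 Multi-Resolution Annealed Langevin Sampling

The second kind of scale in [7] is resolution. Let $\Pi$ be the orthogonal projection onto a space of low-resolution images. We run Algorithm 1 for $\Pi_\#p$ in that space down to a level $\sigma$, and then continue at full resolution. At the switch we add $\mathcal N(0,\sigma^2)$ noise in the missing coordinates. This step is taken from [16] and is not part of the algorithm in [7].

Up to the error already made, the full-resolution dynamics then starts from $\widehat X+\sigma Z$ with $\widehat X=\Pi X$. The next result allows any $\widehat X$, such as the output of a learned upsampler.

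**Proposition 2.** *Let $0<\varepsilon\le\frac12$, let $\mathbb P(|\widehat X-X|>R)\le\varepsilon$, and let $Z$ be independent of $(X,\widehat X)$. Run (1) from $\widehat X+\sigma Z$. Then $\mathrm{TV}(\mathrm{Law}(Y_T),p_{\sigma^2})\le3\varepsilon$ whenever*
$$T\ge\exp\Big(\tfrac12\big(R/\sigma+2\sqrt{\log(1/\varepsilon)}\big)^2\Big).$$
*Conversely, for every $\eta>0$ and all large $R/\sigma$, there is an example with $|\widehat X-X|=R$ whose error is at least $0.05$ for all $T\le e^{(1-\eta)R^2/(2\sigma^2)}$.*

No dimension appears. The switch is cheap while the noise level is comparable to the norm of the discarded detail, and it can be exponentially expensive afterwards. In cases 2 and 4 of Proposition 1 the same $k$ applies to $\Pi M$. Theorem 1 and Proposition 2 then bound every stage of a pyramid, and the errors of the stages add.

## 5 Discretization and Estimated Scores

The Euler scheme inflates the noise slightly. Once this is allowed for, the number of steps depends only polylogarithmically on $d$.

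**Proposition 3.** *Take a ladder as in Corollary 1 with $\delta\le1$. For suitable universal $C,C'$, put*
$$T=\log d+(kL/\varepsilon)^Ce^{C\Gamma},\qquad h=\big(\varepsilon/(kLT)\big)^{C'}.$$
*Perform $\lceil T/h\rceil$ steps of (2) at each level. The output is within $\varepsilon$ of $p_{s^2}$ for some $s^2\in[\sigma_L^2,(1+h)\sigma_L^2]$.*

The score-error bound quoted in [7, Theorem 1] grows exponentially in $\sqrt d\,t$. The authors suspected that it was loose, and [18] confirmed this for warm starts. The following bound needs no warm start.

**Proposition 4.** *In the setting of Theorem 1, let $\widehat m:\mathbb R^d\to B(0,\rho)$ satisfy*
$$\sigma^{-2}\int|\widehat m-m_\sigma|^2\,dp_{s^2}\le\varepsilon_0^2\qquad\text{for all }s\in[\sigma,\tau].$$
*Let $\widehat Y$ solve (1) with $\widehat m$ in place of $m_\sigma$, from the same initial law. Then for every $T$ and every $k'\ge k$,*
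$$\mathrm{TV}\big(\mathrm{Law}(\widehat Y_T),\mathrm{Law}(Y_T)\big)^2\le T\big(e^{C\delta k'}\varepsilon_0^2+e^{-k'}\rho^2/\sigma^2\big).$$

The hypothesis asks for accuracy on inputs with any noise level in $[\sigma,\tau]$. Score matching at level $\sigma$ alone does not guarantee this.

## 6 Discussion

The intrinsic dimension does govern annealed Langevin dynamics, as [7] proposed, and the gap between levels decides whether the dependence is polynomial or exponential. Our constants are not optimized, and those in the upper and lower exponents do not match. The results therefore describe scaling and do not certify a particular experimental setting. We do not know whether a reverse-diffusion predictor step between levels lowers the exponent from $\delta k$ to $\delta^2k$.

## References

[1] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

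[2] I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

[5] L. Baldassari, J. Garnier, K. Sølna, M. de Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449. See also arXiv:2605.16473.

[6] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.*, 2024.

[7] A. Block, Y. Mroueh, A. Rakhlin, J. Ross. Fast mixing of multi-scale Langevin dynamics under the manifold hypothesis. arXiv:2006.11166.

[8] E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.*, 1991.

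[9] H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.

[10] X. Cheng, K. Fu, F. Farnia. On the hardness of sampling from mixture distributions via Langevin dynamics. arXiv:2406.02017.

[11] P. Cordero-Encinar, Ö. D. Akyildiz, A. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306.

[12] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[13] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936.

[14] B. Huang, S. Mohanty, A. Rajaraman, D. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.

[15] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.

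[16] B. Jing, G. Corso, R. Berlinghieri, T. Jaakkola. Subspace diffusion generative models. *ECCV*, 2022.

[17] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

[18] H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227.

[19] G. Li, Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. *NeurIPS*, 2024.

[20] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 1956.

[21] P. Potaptchik, I. Azangulov, G. Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046.

[22] Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

[23] Y. Song, S. Ermon. Improved techniques for training score-based generative models. arXiv:2006.09011.

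[24] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[25] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A. Prerequisite Gaussian and Stochastic Analysis

We use Gaussian concentration and the inequalities of Dudley and Sudakov [24], together with two facts from stochastic calculus.

- A continuous martingale started at zero satisfies $\|\mathcal M_t\|_q\le C\sqrt q\,\|\langle\mathcal M\rangle_t^{1/2}\|_q$ for $q\ge2$ [8].
- Suppose that two equations have noise $\sqrt2\,dB$, the same initial law, and drifts $b,b'$ with bounded difference. By Girsanov's theorem and Pinsker's inequality, their laws on $[0,T]$ satisfy
$$\mathrm{TV}^2\le\tfrac18\,\mathbb E\int_0^T|b_t-b_t'|^2\,dt,\tag{3}$$
where both drifts are evaluated along either one of the two solutions.

By scaling we take $\sigma=1$ unless stated otherwise. Put $\pi=p_1$ and $m=m_1$, and define
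$$V(y)=-\log\int e^{-|y-x|^2/2}p(dx),\qquad \mu_y(dx)=e^{V(y)-|y-x|^2/2}p(dx).$$
The posterior $\mu_y$ has mean $m(y)$ and covariance $\Sigma(y)=\nabla m(y)$. Let $I(y)=\mathrm{KL}(\mu_y\|p)$. Direct computation gives
$$\nabla V=y-m,\qquad \Delta V=d-\operatorname{tr}\Sigma,\qquad 2V-|\nabla V|^2=\operatorname{tr}\Sigma+2I.\tag{4}$$
For $0<a<1$, the Rényi divergence
$$\mathsf D_a(y)=-\frac1{1-a}\log\int\Big(\frac{d\mu_y}{dp}\Big)^a dp$$
is nondecreasing in $a$ and is at most $I(y)$.

The diffusion (1) has generator $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. Its drift is smooth and Lipschitz, and its semigroup $P_t$ is reversible for $\pi$ [3].

The first lemma says that the diffusion equilibrates within each Gaussian component. This kind of local stationarity argument is known; compare [4, 14].

**Lemma 1.** *Let $0\le\phi\le1$, $f=P_t\phi$ and $\chi(x)=\mathbb Ef(x+Z)$. Then $\mathbb E\chi(X)=\pi(\phi)$ and*
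$$\mathbb E\big(f(X+Z)-\chi(X)\big)^2\le\frac1{2t}.$$

*Proof.* The first claim is the invariance of $\pi$. By the Gaussian Poincaré inequality, applied conditionally on $X$, the second expectation is at most $\int|\nabla f|^2d\pi$. By the spectral theorem this is at most $\sup_{\lambda\ge0}\lambda e^{-2\lambda t}\le1/(2t)$. ∎

## Appendix B. Langevin Diffusion after a Drop in Noise

Throughout this appendix Assumption 1 holds, $1<\tau\le1+\delta\le3$, and $Y_0=X+\tau Z$. The case $\tau=1$ is stationary and needs no argument.

For a random variable $U\ge0$ and a number $b>0$, write $U\preceq b$ if
$$\|U\|_{L^{Ak}}\le C_A\,b\qquad\text{for every }A\ge1,$$
where $C_A$ depends only on $A$. By the inequalities of Hölder, Minkowski and Jensen, such bounds can be added, multiplied, raised to fixed powers, integrated in time and passed through conditional expectations. By Markov's inequality, $\mathbb P(U>eC_Ab)\le e^{-Ak}$.

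We measure everything relative to the clean point $X$. Define
$$r(x)=1+\frac{|x-X|}{\sqrt k},\qquad G(z)=\sup_{x\in M}\frac{|\langle z,x-X\rangle|}{k\,r(x)^{3/2}},\qquad J=-\log p\big(B(X,\sqrt k)\big).$$
Here $G$ is a seminorm, and $G(z)\le|z|/\sqrt k$. The quantity $J$ may be arbitrarily large, but it will cancel.

**Lemma 2.** *If $Z'$ is a standard Gaussian independent of $X$, then $G(Z')\preceq1$. There is also $H=H(X)\ge1$ with $H\preceq1$ and*
$$\int e^{-Hkr}\,dp\le e^{-J}.\tag{5}$$

*Proof.* For $j\ge0$, the shell $\{2^j\le r<2^{j+1}\}$ lies in $B(X,R_j)$, where $R_j=2^{j+1}\sqrt k$. Given $X$, the supremum of $|\langle Z',x-X\rangle|$ over $M\cap B(X,R_j)$ has mean at most $2R_j\sqrt k$ and is $R_j$-Lipschitz in $Z'$. It is therefore $\preceq 2^jk$. Dividing by $k2^{3j/2}$ and summing over $j$ proves the first claim.

By Sudakov's inequality, each $M\cap B(x,R)$ with $x\in M$ and $R\ge1$ is covered by $e^{Ck}$ balls of radius $R/2$ centred in $M$. Iterating, $M\cap B(x,R_j)$ is covered by $e^{Ck(j+2)}$ balls of radius $\sqrt k/2$. On each of these balls, the function $x'\mapsto1/p(B(x',\sqrt k))$ has $p$-integral at most one. Fubini's theorem gives
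$$\mathbb E\big[e^Jp(B(X,R_j))\big]=\int p(dx)\int_{B(x,R_j)}\frac{p(dx')}{p(B(x',\sqrt k))}\le e^{Ck(j+2)}.$$
Summing over shells, $S=e^J\int e^{-C_0kr}dp$ has $\mathbb ES\le1$ for a large universal $C_0$. Take $H=C_0+k^{-1}\log_+S$. Then (5) holds because $r\ge1$. Moreover $H\preceq1$ because $\mathbb P(\log S>t)\le e^{-t}$. ∎

Write $d\mu_y/dp=e^{\ell_y}/\mathcal Z(y)$, where
$$\ell_y(x)=\langle y-X,x-X\rangle-\tfrac12|x-X|^2,\qquad \mathcal Z(y)=\int e^{\ell_y}dp.$$

**Lemma 3.** *For every $y$, with $\Lambda=H+G(y-X)$,*
$$\log\mathcal Z(y)\ge-J-Ck\Lambda,\qquad \log\mu_y(e^{kr})\le Ck\Lambda^4,$$
$$J-Ck\Lambda^4\le\mathsf D_{1/9}(y)\le I(y)\le J+Ck\Lambda^4.$$

*Proof.* On $M\cap B(X,\sqrt k)$ we have $\ell_y\ge-Ck\Lambda$, which gives the first bound. On all of $M$, Young's inequality gives
$$\ell_y\le k\Lambda r^{3/2}-\tfrac k2(r-1)^2\le Ck\Lambda^4-9Hkr.$$
Together with (5) and the first bound, this yields
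$$\mu_y(e^{kr})\le e^{Ck\Lambda^4},\qquad \int(e^{\ell_y}/\mathcal Z)^{1/9}dp\le e^{Ck\Lambda^4-8J/9}.$$
It also yields $I=\mu_y(\ell_y)-\log\mathcal Z\le J+Ck\Lambda^4$. ∎

We record two consequences. Let $y$ be random with $G(y-X)\preceq b$, where $b\ge1$, and let $X'$ be conditionally drawn from $\mu_y$. Its conditional tail satisfies $\mu_y(r>C\Lambda^4+t)\le e^{-kt}$. Hence
$$r(X')\preceq b^4,\qquad \mu_y(r^n)\preceq b^{4n}\quad(1\le n\le4).\tag{6}$$
By Cauchy–Schwarz,
$$|\Sigma(y)z|=\big|\mu_y\big((x-m)\langle z,x-X\rangle\big)\big|\le k^{3/2}G(z)\,\mu_y(r^3).$$
If also $G(z)\preceq b'\le b$, then integrating along the segment from $y$ to $y+z$ gives
$$|m(y+z)-m(y)|\preceq k^{3/2}b^{12}b'.\tag{7}$$

We now turn to the dynamics. Decompose $Y_t=X+\xi_t+u_t$, where
$$d\xi_t=-\xi_t\,dt+\sqrt2\,dB_t,\quad \xi_0=\tau Z,\qquad \dot u_t=m(Y_t)-X-u_t,\quad u_0=0.$$
The process $\xi$ is independent of $X$, and $\xi_t\sim\mathcal N(0,\tau_t^2I)$ with
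$$\tau_t^2=1+(\tau^2-1)e^{-2t}.$$
This effective noise level also appears in [17, 23]. Grönwall's inequality would only give an exponential bound on $u_t$. We need a polynomial one.

**Lemma 4.** *For all $t\ge0$, $|u_t|\preceq\sqrt k(1+t)^5$. Consequently $G(Y_t-X)\preceq(1+t)^5$.*

*Proof.* Put $n_s=m(Y_s)-X$, and define
$$e_s=|\dot u_s|^2+\operatorname{tr}\Sigma(Y_s)=\mu_{Y_s}\big(|x-X-u_s|^2\big),$$
$$F_s=\tfrac12|u_s|^2-\log\mathcal Z(Y_s)=-\log\int e^{\langle\xi_s,x-X\rangle-|x-X-u_s|^2/2}\,p(dx).$$
The function $\log\mathcal Z$ has gradient $m-X$ and Hessian $\Sigma$, so Itô's formula gives
$$\int_0^te_s\,ds=F_0-F_t+\int_0^t\langle n_s,\xi_s\rangle\,ds-\mathcal M_t,\qquad \mathcal M_t=\sqrt2\int_0^t\langle n_s,dB_s\rangle.\tag{8}$$

Let $\mathcal A=1+k^{-1}\int_0^te_s\,ds$. This variable is bounded, since $X+u_s$ stays in the convex hull of $M$. For $s\le t$ we have $|u_s|^2\le tk\mathcal A$. We also have
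$$r(x)\le1+\frac{|u_s|+|x-X-u_s|}{\sqrt k},\tag{9}$$
and therefore $\int_0^t\mu_{Y_s}(r^2)\,ds\le3(1+t)^2\mathcal A$.

We bound the four terms on the right of (8). Lemma 3 gives
$$F_0\le J+Ck\big(H+G(\xi_0)\big).$$
Add $Hkr$ to the exponent in the integral defining $F_t$. By (9) and Young's inequality, the sum is at most $Ck(H+G(\xi_t))^4(1+t)\mathcal A^{3/4}$. So (5) gives
$$-F_t\le-J+Ck\big(H+G(\xi_t)\big)^4(1+t)\mathcal A^{3/4}.$$
Since $\langle n_s,\xi_s\rangle\le kG(\xi_s)\mu_{Y_s}(r^2)^{3/4}$, Hölder's inequality gives
$$\int_0^t\langle n_s,\xi_s\rangle\,ds\le k\Big(\int_0^tG(\xi_s)^4ds\Big)^{1/4}\big(3(1+t)^2\mathcal A\big)^{3/4}.$$
Finally $\langle\mathcal M\rangle_t\le6k(1+t)^2\mathcal A$. For $q=Ak$ this gives $\|\mathcal M_t\|_q\le C_Ak(1+t)\|\mathcal A\|_q^{1/2}$.

The terms $\pm J$ cancel. Using Lemma 2, Hölder's inequality and $\mathcal A\ge1$, we obtain
$$\|\mathcal A\|_q\le C_A(1+t)^2\|\mathcal A\|_q^{3/4}.$$
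Thus $\mathcal A\preceq(1+t)^8$, and the claim follows from $|u_t|^2\le tk\mathcal A$. ∎

The next lemma is the main step. It uses a Feynman–Kac inequality of Jarzynski type [15] for powers of $\pi$, with the powers chosen so that the ambient dimension cancels.

**Lemma 5.** *For every $A\ge1$, every $t\ge0$ and every measurable $0\le\phi\le1$,*
$$\mathbb E\phi(Y_t)\le e^{C_A\delta k}\,p_{\tau_t^2}(\phi)+e^{-Ak}.$$

*Proof.* Let $a_t=\tau_t^{-2}\in[\frac19,1)$ and $\beta_t=1-a_t$. Then $\dot a=2a\beta$ and $\beta_t\le4\delta e^{-2t}$. Define the unnormalized density
$$\tilde p_t=\Big(\frac{a_t}{2\pi}\Big)^{d/2}e^{-a_tV}=e^{\beta_t\mathsf D_{a_t}}\,p_{\tau_t^2}.$$
With $\mathcal L^*\tilde p=\Delta\tilde p+\nabla\cdot(\tilde p\,\nabla V)$, we compute
$$\partial_t\tilde p=\beta\,(d-2aV)\,\tilde p,\qquad \mathcal L^*\tilde p=\beta\,(\Delta V-a|\nabla V|^2)\,\tilde p.$$
By (4), it follows that
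$$\partial_t\tilde p=\mathcal L^*\tilde p-\kappa_t\tilde p,\qquad \kappa_t=\dot a_tI-\beta_t^2\operatorname{tr}\Sigma\le\dot a_tI.$$
Equivalently, $w_t=\tilde p_t/\pi$ solves $\partial_tw=\mathcal Lw-\kappa_tw$.

Let $\bar Y$ solve (1). The process
$$s\mapsto w_{t-s}(\bar Y_s)\exp\Big(-\int_0^s\kappa_{t-s'}(\bar Y_{s'})\,ds'\Big)$$
is a nonnegative local martingale, hence a supermartingale. Therefore
$$w_t(y)\ge\mathbb E_y\Big[w_0(\bar Y_t)\,e^{-\int_0^t\kappa_{t-s}(\bar Y_s)ds}\Big].$$
Multiply by $\phi\,e^{-\beta_t\mathsf D_{a_t}}$ and integrate against $\pi$. Reverse time in the stationary diffusion, and then change its initial law to $p_{\tau^2}$. This gives
$$p_{\tau_t^2}(\phi)\ge\mathbb E\big[e^{-W}\phi(Y_t)\big],\qquad W=\int_0^t\dot a_sI(Y_s)\,ds+\beta_tI(Y_t)-\beta_0\mathsf D_{1/9}(Y_0).$$

Apply Lemma 3 with $\Lambda_s=H+G(Y_s-X)$. Because $\int_0^t\dot a_s\,ds+\beta_t=\beta_0$, the terms in $J$ cancel, and
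$$W_+\le Ck\Big(\int_0^t\dot a_s\Lambda_s^4\,ds+\beta_t\Lambda_t^4+\beta_0\Lambda_0^4\Big).$$
Lemma 4 gives $\Lambda_s^4\preceq(1+s)^{20}$, while $\dot a_s$ and $\beta_s$ are at most $8\delta e^{-2s}$. Hence $W_+\preceq\delta k$ uniformly in $t$. After enlarging $C_A$, we have $W\le C_A\delta k$ outside an event of probability $e^{-Ak}$. ∎

We need a similar comparison for posterior samples.

**Lemma 6.** *For $1\le s\le\tau$, let $X_s'$ be conditionally drawn from $\mu_{X+sZ}$. For every $A\ge1$ and every measurable $0\le\psi\le1$,*
$$\mathbb E\psi(X,X_s')\le e^{C_A\delta k}\,\mathbb E\psi(X,X_1')+e^{-Ak}.$$

*Proof.* The measure $\mu_{X+sZ}$ is the tilt of $\mu_{X+Z}$ by $e^{(s-1)\langle Z,x-X\rangle}$. Jensen's inequality, applied to the normalizing constant, gives
$$\log\frac{d\mu_{X+sZ}}{d\mu_{X+Z}}(X_s')\le\delta k\,G(Z)\big(r(X_s')^{3/2}+\mu_{X+Z}(r^{3/2})\big).$$
The right side is $\preceq\delta k$ by (6). Change measure on the event where it is at most $C_A\delta k$. ∎

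Finally, a small amount of excess noise is harmless even when it is statistically detectable. The proof is a coupling by change of measure, as in [1].

**Lemma 7.** *Let $f=P_S\phi$ with $0\le\phi\le1$ and $S\ge1$. Let $Z'$ be an independent standard Gaussian, and let $0\le\eta\le1$. Then*
$$\mathbb E|f(X+Z+\eta Z')-f(X+Z)|\le C\eta\big(k^{3/2}+e^{-S}\sqrt d\big).$$

*Proof.* Let $\bar Y$ be the stationary diffusion started at $X+Z$. Put
$$\eta_t=\eta\,\frac{\sinh(S-t)}{\sinh S}\le\eta e^{-t}.$$
The process $\bar Y_t+\eta_tZ'$ starts at $X+Z+\eta Z'$ and ends at $\bar Y_S$. Its drift differs from that of (1) by
$$m(\bar Y_t)-m(\bar Y_t+\eta_tZ')-\frac{\eta\,e^{-(S-t)}}{\sinh S}Z'.$$
The pair $(\bar Y_t,Z')$ has the law of $(X+Z,Z')$. By (7), the mean square of this difference therefore has time integral at most $C\eta^2(k^3+e^{-2S}d)$. Apply (3) conditionally on $(\bar Y_0,Z')$, and then Jensen's inequality. ∎

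## Appendix C. Proofs from Section 3

### Proof of Proposition 1

Cases 1 and 2 follow from $\mathbb E|Z|\le\sqrt d$ and from the bound $\sqrt{2\log N}$ on the expected maximum of $N$ standard Gaussians.

For the other cases, let $N(s)$ be the covering number of $M\cap B(x,R)$ at radius $s\le R$. In case 3, $\log N(s)\le Cd'\log(2R/s)$. In case 4, Bishop–Gromov comparison and the inequalities $t\le\sinh t\le te^t$ give
$$\log N(s)\le d'\log(2+2D/s)+D\sqrt{d'K}.$$
Insert these estimates in Dudley's bound $C\int_0^R\sqrt{\log N(s)}\,ds$ and use $R\ge\sigma$. ∎

### Proof of Theorem 1

Fix $0\le\phi\le1$. We bound $|\mathbb E\phi(Y_T)-\pi(\phi)|$ in two ways.

**The exponent $\delta^2d$.** Take $f=P_T\phi$, and $\chi$ as in Lemma 1. Put $\alpha=10/9$ and $\beta=1-\tau^{-2}\le8/9$. The likelihood ratio of $\mathcal N(0,\tau^2I)$ to $\mathcal N(0,I)$ has $\alpha$-th moment
$$\big((1-\beta)^\alpha/(1-\alpha\beta)\big)^{d/2}\le e^{C\delta^2d}.$$
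By Hölder's inequality and Lemma 1,
$$|\mathbb E\phi(Y_T)-\pi(\phi)|\le\mathbb E|f(X+\tau Z)-\chi(X)|\le e^{C\delta^2d}\,T^{-1/10}.$$

**The exponent $\delta k$.** We may replace $k$ by $k+C_1\log(1/\varepsilon)$, where $C_1\ge1$ is a universal constant to be chosen last. This preserves Assumption 1 and, since $\delta\le2$, the form of the claimed bound. So we assume $k\ge C_1\log(1/\varepsilon)$.

Let $Q=e^{C_2\delta k}$ be the factor in Lemma 5 for $A=1$, and set
$$t_1=\log(3Qk^{3/2}/\varepsilon)\le Ck.$$
The hypothesis on $T$ ensures that $T-t_1\ge\max\{1,T/2\}$. Take $f=P_{T-t_1}\phi$, and $\chi$ as in Lemma 1. Define
$$\bar\chi(y)=\mu_y(\chi),\qquad v(y)=\operatorname{Var}_{\mu_y}(\chi).$$

The pairs $(X_1',X+Z)$ and $(X,X+Z)$ have the same law. Lemma 1 therefore gives $\mathbb E(\chi(X)-\chi(X_1'))^2\le4/T$. Apply Lemma 6 to this squared difference, with $A=4C_2+1$. For all $s\in[1,\tau]$ we obtain
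$$\mathbb E\,v(X+sZ)+\mathbb E\big(\bar\chi(X+sZ)-\chi(X)\big)^2\le\theta:=\frac{4e^{C\delta k}}T+e^{-Ak}.\tag{10}$$
Put $\vartheta^2=Q^2\theta+e^{-k}$. By the choice of $A$,
$$\vartheta^2\le4e^{C\delta k}/T+2e^{-k}.$$
We pass from $\pi(\phi)$ to $\mathbb E\phi(Y_T)=\mathbb Ef(Y_{t_1})$ in three steps.

*At time zero.* By (10) with $s=\tau$, $|\mathbb E\bar\chi(Y_0)-\pi(\phi)|\le\vartheta$.

*Between times zero and $t_1$.* Differentiating the posterior gives
$$\nabla\bar\chi=\operatorname{Cov}_{\mu_y}(\chi,x),\qquad \Delta\bar\chi=\operatorname{Cov}_{\mu_y}(\chi,|x-m|^2).$$
Hence
$$|\mathcal L\bar\chi(y)|=\big|\operatorname{Cov}_{\mu_y}\big(\chi,\ |x-m|^2-\langle y-m,x-X\rangle\big)\big|\le Ck\big(1+G(y-X)\big)\sqrt{\mu_y(r^4)\,v(y)}.$$
Lemma 5 and (10) give $\mathbb Ev(Y_t)\le Q\theta+e^{-k}\le\vartheta^2$. By Cauchy–Schwarz, Lemma 4 and (6),
$$\mathbb E|\mathcal L\bar\chi(Y_t)|\le Ck(1+t)^C\vartheta.$$
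The gradient of $\bar\chi$ is bounded, so Itô's formula yields
$$|\mathbb E\bar\chi(Y_{t_1})-\mathbb E\bar\chi(Y_0)|\le k^C\vartheta.$$

*At time $t_1$.* Let $\eta^2=\tau_{t_1}^2-1$, so that $\eta\le\varepsilon/(Qk^{3/2})$. The point $Y'=X+Z+\eta Z'$ has law $p_{\tau_{t_1}^2}$. Write
$$|f-\bar\chi|(Y')\le|f(Y')-f(X+Z)|+|f(X+Z)-\chi(X)|+|\chi(X)-\bar\chi(Y')|.$$
Since $T-t_1\ge\frac12\log d$, Lemma 7 bounds the mean of the first term by $C\varepsilon/Q$. Lemma 1 and (10) bound the mean of each other term by $\sqrt\theta$. Lemma 5 now gives
$$\mathbb E|f-\bar\chi|(Y_{t_1})\le C\varepsilon+2Q\sqrt\theta+e^{-k}\le C\varepsilon+3\vartheta.$$

Adding the three steps,
$$|\mathbb E\phi(Y_T)-\pi(\phi)|\le C\varepsilon+k^C\big(e^{C\delta k}T^{-1/2}+e^{-k/2}\big).$$
None of these constants depends on $C_1$. Choose $C_1$ so that $k^Ce^{-k/2}\le\varepsilon$. For $T$ as in the theorem, the right side is then at most $C\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

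### Proof of Corollary 1

By convexity, $\mathrm{TV}(\mathcal N(0,\sigma_1^2I),p_{\sigma_1^2})\le\rho/(2\sigma_1)\le\varepsilon/2$. Markov kernels contract total variation, and the first level preserves $p_{\sigma_1^2}$. Apply Theorem 1 with accuracy $\varepsilon/(2L)$ at each later level. ∎

### Proof of Theorem 2

The notation in this proof is independent of Appendix B. Scale so that $\sigma_i=1$. Replacing $\delta$ by $\delta/200$ changes $\Gamma$ by a bounded factor, so we assume $\delta\le1/100$. Set
$$\gamma=\frac\delta{100},\qquad \lambda=\frac{\sqrt\delta}4,\qquad N=\big\lfloor e^{\min\{k/4,\ \gamma d/16\}}\big\rfloor,\qquad k_0=\log N,\qquad R=(1+\lambda)\sqrt{2k_0}.$$
Then $\delta k_0\ge c\Gamma$, $1/\delta\le k$ and $R\le\sqrt k$. Call a quantity *negligible* if it is at most $k^Ce^{-c\Gamma}$. The hypothesis $\Gamma\ge C\log k$ makes such quantities as small as we wish.

**Step 1: the directions.** Given unit vectors $\omega_1,\dots,\omega_N$, call $z\in\mathbb R^d$ *good* if some convex combination $\bar\omega$ of them satisfies
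$$\langle\bar\omega,z\rangle\ge(1-\gamma)\sqrt{2k_0},\qquad \langle\bar\omega,\omega_j\rangle\ge-\gamma\quad\text{for all }j.$$
We claim that the vectors can be chosen so that $Z$ is good except with negligible probability. By Fubini's theorem, it suffices to prove this for independent uniform unit vectors.

Except with probability $e^{-c\gamma^2d}$, we have $|Z|\ge(1-\gamma/2)\sqrt d$. Condition on such a $Z$, and put $t_j=\langle\omega_j,Z\rangle/|Z|$. Let
$$S=\big\{j:\ t_j\ge(1-\gamma/2)\sqrt{2k_0/d}\big\}.$$
The density of $t_j$ is at least $c\sqrt d\,(1-t^2)^{d/2}$. Integrate it from this threshold to $(1-\gamma/4)\sqrt{2k_0/d}$. Using $\log(1-x)\ge-x-x^2$ for $0\le x\le\frac12$ and $2k_0/d\le\gamma/8$, we find
$$\mathbb P(j\in S)\ge c\gamma\,e^{-(1-\gamma/8)k_0}.$$
By Chebyshev's inequality, $|S|\ge c\gamma e^{\gamma k_0/8}$ except with negligible probability. Also $\max_j|t_j|\le2\sqrt{k_0/d}$ except with probability $2e^{-k_0}$.

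Let $\bar\omega$ be the average of the $\omega_j$ over $j\in S$. It satisfies the first requirement. Given all the $t_j$, the components of the $\omega_j$ orthogonal to $Z$ are independent and centred. So the orthogonal component $\bar\omega^\perp$ has conditional mean square at most $1/|S|$, and $|\bar\omega^\perp|\le\gamma/2$ except with negligible probability. On these events,
$$\langle\bar\omega,\omega_j\rangle\ge-4k_0/d-\gamma/2\ge-\gamma.$$
This proves the claim.

Fix such vectors. Let $p$ put mass $0.99$ at the origin and mass $0.01/N$ at each point $R\omega_j$. Define
$$\Psi_\sigma(y)=\sigma^2\log\frac1N\sum_j\exp\frac{R\langle\omega_j,y\rangle-R^2/2}{\sigma^2}.$$
By the power mean inequality, $\Psi_\sigma$ is nonincreasing in $\sigma$. Moreover,
$$\Psi_\sigma(y)\ge R\max_j\langle\omega_j,y\rangle-R^2/2-\sigma^2k_0.\tag{11}$$
Put $\theta=\delta k_0/4$. Under $\mathcal N(0,\sigma_L^2I)$, the function $e^{\Psi_{\sigma_L}/\sigma_L^2}$ has mean one. Since $\sigma_L\le1$,
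$$p_{\sigma_L^2}(\Psi_{\sigma_L}\ge\theta)\le0.01+e^{-\theta}.\tag{12}$$
We show that the output lies in this set except with negligible probability.

**Step 2: the effect of the excess noise.** Start the clock at the beginning of level $i$, and let $T=T_i+\dots+T_L$. Let $\sigma(t)\le1$ be the current level, and write $\Psi_t=\Psi_{\sigma(t)}(Y_t)$.

Solve the linear part of (1) from the start of the algorithm. This gives $Y_t=\xi_t+U_t$, where $U_t$ lies in the convex hull of the support of $p$ and $\xi_t$ is a centred isotropic Gaussian. The variance $s^2$ of $\xi$ obeys
$$\tfrac{d}{dt}s^2=2(\sigma^2-s^2),$$
so it is at least $\sigma_{i-1}^2\ge(1+\delta)^2$ at time zero. It therefore dominates the solution $s_t^2$ with $s_0=1+\delta$.

Let $x_t=s_t^2-\sigma(t)^2$. Then $x_0\ge2\delta$, and $e^{2t}x_t$ is nondecreasing. For $t\le0.1$ it follows that
$$x_t\ge1.6\,\delta,\qquad s_0^2-s_t^2\le(e^{2t}-1)x_t\le x_t/4.$$
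Hence $(s_t-1)^2\le x_t/4$. Indeed, the left side is at most $1-s_t^2$ if $s_t<1$, and at most $\delta^2$ otherwise.

Suppose that $\xi_t$, divided by its standard deviation, is good. Then
$$\max_j\langle\omega_j,Y_t\rangle\ge\langle\bar\omega,Y_t\rangle\ge s_t(1-\gamma)\sqrt{2k_0}-\gamma R.$$
By (11),
$$\frac{\Psi_t}{k_0}\ge x_t-(1+\lambda-s_t)^2-5\gamma\ge\frac{x_t}2-2\lambda^2-5\gamma\ge\frac\delta4.$$
So $\mathbb P(\Psi_t<\theta)$ is negligible, uniformly over $t\le\min\{T,0.1\}$. This settles the case $T\le0.1$.

**Step 3: the sample stays trapped.** Write $\nabla\Psi_\sigma=Rw$, where $w=w(y)$ is a convex combination of the $\omega_j$. Then
$$\sigma^2\Delta\Psi_\sigma=R^2(1-|w|^2),\qquad m_\sigma=\alpha Rw,\qquad \alpha=\big(1+99e^{-\Psi_\sigma/\sigma^2}\big)^{-1}.$$
By (11), $R\langle w,y\rangle\le\Psi_\sigma+R^2/2+k_0$. Within a level, the Itô drift of $\Psi_t$ is therefore
$$R^2(1-|w|^2)+\alpha R^2|w|^2-R\langle w,Y_t\rangle\ \ge\ b-\Psi_t-(1-\alpha)R^2,$$
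where
$$b=R^2/2-k_0\ge\sqrt\delta\,k_0/2\ge20\,\theta.$$
At a change of level, $\Psi_t$ can only jump upwards. Its martingale part $\mathcal M$ satisfies $d\langle\mathcal M\rangle_t\le2R^2dt$. Variation of constants gives
$$\Psi_t\ge e^{-t}\Psi_0+(1-e^{-t})b-R^2\int_0^te^{-(t-s)}(1-\alpha_s)\,ds+\int_0^te^{-(t-s)}d\mathcal M_s.\tag{13}$$

Except with negligible probability, the following three statements hold.

- $\Psi_0\ge0$, by Step 2.
- $R^2\int_0^{0.1}\mathbf 1\{\Psi_s<\theta\}\,ds\le b/100$, by Step 2 and Markov's inequality.
- The last integral in (13) is at least $-b/100$ for all $t\le T$.

For the third statement, apply the exponential martingale inequality to $\int_0^te^s\,d\mathcal M_s$ up to each integer time. The total failure probability is at most $C(1+T)e^{-cb^2/R^2}$. Since $b^2/R^2\ge c\Gamma$, this is negligible when the constant in the bound on $T$ is small enough.

Whenever $\Psi_s\ge\theta$, we have $R^2(1-\alpha_s)\le99R^2e^{-\theta}\le b/100$. Suppose that $t\ge0.1$ and that $\Psi\ge\theta$ on $[0.1,t)$. Then (13) gives
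$$\Psi_t\ge(1-e^{-0.1}-0.03)\,b\ge1.3\,\theta.$$
Since $\Psi$ has no downward jumps, it stays above $\theta$ throughout $[0.1,T]$. Comparing with (12) proves the theorem. ∎

### Proof of Corollary 2

Apply Theorem 2 in $\mathbb R^{d'^2}$ with $k=d'$, so that $\Gamma=\delta d'$. Regard the resulting $p$ as a measure on $\mathbb R^d$. The extra coordinates evolve independently, so the error is still at least $0.98$.

The unit $d'$-sphere contains at least $e^{d'/2}$ disjoint caps of a universal radius. Use one bump function per cap on the sphere of radius $C\sigma_i\sqrt{d'}$. This gives a smooth map $F$ into $\mathbb R^{d'^2}$ with $\|dF\|\le\frac12$ whose image contains every atom of $p$.

The round metric minus the pullback of the Euclidean metric by $F$ is a Riemannian metric. By Nash's theorem [20], it has a smooth isometric embedding $\Phi$ into an arbitrarily small ball about the origin of $\mathbb R^{d'(3d'+11)/2}$. Thus $(F,\Phi)$ embeds the round sphere isometrically in $\mathbb R^d$.

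Shrink that ball, and choose smooth positive densities that concentrate at preimages of the atoms with the right weights. The resulting measures have uniformly bounded supports and converge weakly to $p$. Their denoisers converge pointwise and boundedly. By (3), the laws of the output converge in total variation. The smoothed targets also converge in total variation, so the error is eventually at least $0.9$. ∎

## Appendix D. Miscellaneous Proofs

### Proof of Proposition 2

Take $f=P_T\phi$, and $\chi$ as in Lemma 1. Let $w=\widehat X-X$. The log-likelihood ratio of $\mathcal N(w,I)$ to $\mathcal N(0,I)$ at the point $w+Z$ is $|w|^2/2+\langle w,Z\rangle$. Except with probability $2\varepsilon$, it is at most
$$\lambda=R^2/2+R\sqrt{2\log(1/\varepsilon)}.$$
Change measure on this event, conditionally on $(X,\widehat X)$, and use Lemma 1. This gives
$$\mathbb E|f(\widehat X+Z)-\chi(X)|\le2\varepsilon+\sqrt{e^\lambda/T}\le3\varepsilon.$$

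For the converse, take $d=1$ and $\widehat X=0$. Let $X=R$ with probability $0.9$, and $X=-R$ otherwise. Then $m(y)=R\tanh(Ry+\log3)$. For large $R$, this is at most $1-R$ on $\{y\le-\frac12\}$. If $Y_0\le-1$, then until $Y$ reaches $-\frac12$,
$$Y_t\le-1-(1-e^{-t})(R-2)+O_t,\qquad O_t=\sqrt2\int_0^te^{-(t-s)}dB_s.$$

With probability tending to one as $R\to\infty$, we have $O_t<\frac12+(1-e^{-t})(R-2)$ for all $t\le e^{(1-\eta)R^2/2}$. On any fixed time interval this follows from continuity and $O_0=0$. At later times it follows from the classical limit $\sup_{t\le T}O_t/\sqrt{2\log T}\to1$ in probability.

Hence $\mathbb P(Y_T<0)\ge\mathbb P(Z\le-1)-o(1)\ge0.158-o(1)$. The target gives the negative half-line mass $0.1+o(1)$. ∎

### Proof of Proposition 3

We may assume $\delta\ge1/k$, since $\Gamma\le1$ at $\delta=1/k$. Then $h\le\delta$. Consider one level, with $\sigma=1$, started from $p_{\tau^2}$ with $1\le\tau\le1+2\delta$.

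Let $t_j=-j\log(1-h)$ and $n=\lceil T/h\rceil$, so that $T\le t_n\le4T$. With fresh standard Gaussians $Z_j$, define
$$\zeta_0=0,\qquad \zeta_{j+1}=(1-h)\zeta_j+hZ_j.$$
Then $\zeta_j\sim\mathcal N(0,v_jI)$ with $v_j\le h$. Let $\bar Y_0\sim p_{\tau^2}$, and on $[t_j,t_{j+1})$ let
$$d\bar Y_t=\big(m(\bar Y_{t_j}+\zeta_j)-\bar Y_t\big)dt+\sqrt2\,dB_t.$$
Because $1-(1-h)^2+h^2=2h$, the sequence $\bar Y_{t_j}+\zeta_j$ is exactly the Euler chain (2).

Let $Y$ be the exact diffusion, independent of $\zeta$. For $t\in[t_j,t_{j+1})$, write
$$z=Y_{t_j}+\zeta_j-Y_t=(\xi_{t_j}-\xi_t+\zeta_j)+(u_{t_j}-u_t).$$
The first bracket is a centred isotropic Gaussian, independent of $X$, with variance at most $Ch$. For the second, Lemma 4 and (6) give
$$|\dot u_s|\le\sqrt k\,\mu_{Y_s}(r)+|u_s|\preceq\sqrt k\,T^C.$$
Hence $G(z)\preceq\sqrt h\,T^C$, and (7) gives
$$\mathbb E|m(Y_t+z)-m(Y_t)|^2\le Ck^3hT^C.$$

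Apply (3) conditionally on $\zeta$. The Euler output is within $C(k^3hT^C)^{1/2}$ of the law of $Y_{t_n}+\zeta_n$. By Theorem 1 with gap $2\delta$, that law is within $\varepsilon/(4L)$ of $p_{1+v_n}$. For large $C'$, the error of the level is therefore at most $\varepsilon/(2L)$.

The next level starts with ratio at most $(1+\delta)\sqrt{1+h}\le1+2\delta$. We conclude by induction, as in Corollary 1. ∎

### Proof of Proposition 4

Assumption 1 also holds with $k'$ in place of $k$. Apply Lemma 5 with $A=1$ to $\phi=|\widehat m-m|^2/(4\rho^2)$. Since $\tau_t\in[1,\tau]$, we obtain
$$\mathbb E|\widehat m-m|^2(Y_t)\le e^{C\delta k'}\varepsilon_0^2+4\rho^2e^{-k'}$$
for every $t$. Insert this in (3). ∎
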